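# Navigating to a Near-Optimal Policy in Continuous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of an $\varepsilon$-optimal policy, with confidence $1-\delta$, from a single trajectory of a discounted Markov Decision Process (MDP). For finite MDPs with a unique optimal policy and $\varepsilon=0$, Al Marjani, Garivier and Proutiere bounded the coefficient of $\log(1/\delta)$ in the sample complexity by twice a relaxation of their lower bound. We determine the exact coefficient for communicating MDPs on compact metric state and action spaces, over nonparametric classes such as that of all Lipschitz MDPs. The result holds for all but countably many $\varepsilon$, and for every $\varepsilon\ge0$ in the tabular case. It requires no densities, no aperiodicity and no uniqueness of the optimal policy. Counterexamples show that the formula for this coefficient can fail if any one of our three assumptions is removed.

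## 1 Introduction

A learning phase is often judged only by its duration and by the policy it delivers. This is the viewpoint of best policy identification: the agent explores, decides when to stop, and recommends a policy that must be good with probability at least $1-\delta$. When the system cannot be reset, the agent must also travel to the states where the informative observations are found.

Al Marjani, Garivier and Proutiere [AGP21] gave the first instance-specific analysis of this problem. They proved an asymptotic lower bound $T_o(M)\log(1/\delta)$. Their main theorem states that the algorithm MDP-NaS satisfies
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le 2U_o(M),$$
where $U_o\ge T_o$ is a convex relaxation. The theorem assumes finitely many states and actions, a unique optimal policy, aperiodicity and exponential-family rewards. The identification of $\varepsilon$-optimal policies was left open.

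Finiteness is built into their method. In a continuous space, a state may never be visited twice, an optimal allocation need not exist, and a policy with the desired stationary law need not converge to it.

**Our contributions.**

- We extend the navigation constraints to compact spaces (Lemma 2) and deduce a lower bound that holds with probability tending to one (Proposition 3).
- We propose Navigate-and-Certify (NaC), which attains this bound in all moments (Theorem 9). To our knowledge, this is the first exact instance-specific constant for policy identification with a continuous state space. In the tabular case it replaces $2U_o$ by $T_o$ and settles the first-order complexity for every $\varepsilon\ge0$ (Corollary 12).
- For smooth positive densities, we bound the remainder by an explicit power of $\log(1/\delta)$ (Theorem 10).
- We show that the formula does not hold unconditionally. Without our assumptions, it can be too small or too large by an arbitrary factor (Proposition 11).

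These results concern sample complexity only. NaC is enumerative, and we do not claim that it is computationally efficient.

### 1.1 Related work

**Instance-specific bounds in MDPs.** The relaxation $U_o$ originates in the generative setting [AP21]. For finite episodic MDPs, see [WSJ22, ATK23], and [KJ26] for asymptotic optimality under a unique optimal policy. For linear MDPs, [TJP22, WJ22] give instance-dependent bounds without the exact constant. Graves and Lai [GL97] treat general state spaces, but for regret minimization.

**Bandits with many answers or many arms.** The optimal constant for best arm identification [GK16] was extended to several correct answers in [DK19] and to compact answer sets in [PBC26]. Zhao [Zha26] obtains matching bounds for Lipschitz functions on a continuum of arms. This is the closest nonparametric result, and it involves no dynamics. Our lower bound follows the plan of these works: cover the answers, then apply a minimax theorem.

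**Sequential tests.** Optimal tests for finite Markov models appear in [NV15, SSA+26]. For independent data, Ram and Ramdas [RR26] show that weak compactness of the null hypothesis yields power-one tests, and Degenne and Serré [DS26] study optimal rates for general hypotheses. Our use of weak compactness is in the spirit of [RR26]. A short pilot phase followed by a fixed design goes back to Kiefer and Sacks [KS63].

**Outline.** Section 2 gives the setting, Section 3 the lower bound and Section 4 the algorithm. The main results are in Section 5, and Section 6 compares them with MDP-NaS. Proofs are in the appendices.

## 2 Setting and notation

**Discounted MDPs.** Let $\mathcal S,\mathcal A$ be compact metric spaces, $\mathcal Z=\mathcal S\times\mathcal A$ and $\mathcal Y=[0,1]\times\mathcal S$. Spaces $\mathcal P(\cdot)$ of probability measures carry the weak topology, metrized by the Wasserstein distance $W_1$. An MDP $N$ is a pair of continuous maps $p_N:\mathcal Z\to\mathcal P(\mathcal S)$ and $q_N:\mathcal Z\to\mathcal P([0,1])$. At $z_t=(s_t,a_t)$ the agent observes
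$$y_t=(R_t,s_{t+1})\sim K_N(z_t):=q_N(z_t)\otimes p_N(z_t).$$
We compare MDPs through
$$\operatorname{dist}(N,N')=\max_z\big[W_1(p_N(z),p_{N'}(z))+W_1(q_N(z),q_{N'}(z))\big].$$

The discount $\gamma\in[0,1)$ and the initial state are fixed. A *strategy* is any randomized, history-dependent way of choosing actions. The loss of a stationary policy $\pi$ is
$$\ell(N,\pi)=\sup_s\big(V_N^\star(s)-V_N^\pi(s)\big).$$

**Notation.** We write $\omega(\varphi)=\int\varphi\,d\omega$, $K_Nf(z)=\int f(z,y)K_N(dy|z)$ and $\zeta p_N=\int p_N(z)\zeta(dz)$. The supremum norm is $\|\cdot\|$ and total variation distance is $\mathrm{TV}$. The true MDP is $M$, and $\mathrm{KL}_{M|N}(z)=\mathrm{KL}(K_M(z)\,\|\,K_N(z))$. This quantity is lower semicontinuous (l.s.c.) in $(N,z)$. For continuous $f$, $K_Nf(z)$ is continuous in $(N,z)$. Finally, $L=\log(1/\delta)$.

**Pure exploration with fixed confidence.** The agent knows a class $\mathbb M\ni M$ and a set $\Pi$ of admissible stationary policies. An algorithm consists of a strategy, a stopping time $\tau_\delta$ and a recommendation $\hat\pi\in\Pi$. It is $(\varepsilon,\delta)$-PAC if
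$$\mathbb P_N\big(\tau_\delta<\infty,\ \ell(N,\hat\pi)>\varepsilon\big)\le\delta\qquad\text{for all }N\in\mathbb M .$$

**Assumption 1 (compactness).** The class $\mathbb M$ is compact and each $\ell(\cdot,\pi)$ is continuous. The set $\Pi$ carries a compact topology, not necessarily Hausdorff, for which $\ell$ is l.s.c. on $\mathbb M\times\Pi$.

**Assumption 2 ($M$ is communicating).**

(a) The only nonempty closed $B\subseteq\mathcal S$ with $p_M(B|s,a)=1$ for all $(s,a)\in B\times\mathcal A$ is $\mathcal S$.

(b) For every $\eta>0$ there is $D<\infty$ with the following property. For all $\mu\in\mathcal P(\mathcal S)$ and $\zeta\in\mathcal P(\mathcal Z)$, some strategy started from $\mu$ and some randomized stopping time $\theta\le D$ satisfy $\mathrm{TV}(\operatorname{law}(s_\theta),\zeta p_M)\le\eta$.

Part (b) plays the role of a finite diameter, and we call the operation it describes *steering*. It concerns $M$ only, and the agent does not know $D$.

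The last assumption is needed only for the lower bound.

**Assumption 3 (likelihood ratios).** For every $\beta>0$ there is a continuous map $\Phi:\mathbb M\to\mathbb M$ such that $\operatorname{dist}(N,\Phi N)\le\beta$, $\mathrm{KL}_{M|\Phi N}\le\mathrm{KL}_{M|N}$ and $K_M(z)\ll K_{\Phi N}(z)$ for all $N,z$, and
$$\sup_{N,z}\int\log^2\frac{dK_M(z)}{dK_{\Phi N}(z)}\,dK_M(z)<\infty .$$

**Proposition 1.** *Assumptions 1 and 3 hold in each of the following cases.*

- **Tabular.** *$\mathcal S,\mathcal A$ are finite and $\mathbb M$ contains all MDPs with reward laws in $\mathcal Q$. Here $\mathcal Q$ is either the set of all laws on a closed subset of $[0,1]$, or the closure of a natural exponential family that contains the reward laws of $M$. The set $\Pi$ consists of all deterministic, or all randomized, stationary policies.*
- **Lipschitz.** *$\mathbb M$ contains all MDPs for which $p_N,q_N$ are $\Lambda$-Lipschitz for $W_1$. The set $\Pi$ is any compact subset of $C(\mathcal S,\mathcal P(\mathcal A))$, for example all $\Lambda'$-Lipschitz policies.*
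- **Hölder densities.** *$\mathbb M$ contains all MDPs for which $q_N$ is $\Lambda$-Lipschitz and $p_N$ has a density of $\alpha$-Hölder norm at most $\Lambda$ on $\mathcal Z\times\mathcal S$, with respect to a fixed $\nu\in\mathcal P(\mathcal S)$ of full support. The set $\Pi$ consists of all Borel randomized stationary policies.*

*Moreover, Assumption 2 holds if 2(a) holds and $p_M$ is continuous in total variation, and hence for every finite communicating MDP. It also holds for deterministic dynamics in which any state can be driven to any other in a bounded number of steps.*

## 3 Sample complexity lower bound

**Information constraints.** To recommend $\pi$, an algorithm must rule out every model of the open set
$$\mathrm{Alt}_\varepsilon(\pi)=\{N\in\mathbb M:\ell(N,\pi)>\varepsilon\}.$$

**Navigation constraints.** Write $\omega_{\mathcal S}$ for the state marginal of $\omega$. The allocations of [AGP21] become the compact convex set
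$$\Omega(M)=\{\omega\in\mathcal P(\mathcal Z):\omega_{\mathcal S}=\omega p_M\}.$$
Long-run occupation measures are always weakly close to $\Omega(M)$. This is not enough for a lower bound, because $\mathrm{KL}_{M|N}$ is only l.s.c. and information can vanish in a weak limit. Steering gives closeness in total variation.

**Lemma 2.** *Under Assumption 2, for every $\eta>0$ there is $h$ such that, for every strategy and initial law, $\frac1h\sum_{t<h}\operatorname{law}(z_t)$ is within $\eta$ of $\Omega(M)$ in total variation.*

For $\mathcal B\subseteq\mathbb M$, let
$$I(\mathcal B)=\sup_{\omega\in\Omega(M)}\inf_{N\in\mathcal B}\omega(\mathrm{KL}_{M|N}),$$
with $\inf\emptyset=\infty$. The *characteristic time* is defined by
$$T_\varepsilon(M)^{-1}=\sup_{\pi\in\Pi}I(\mathrm{Alt}_\varepsilon(\pi)).$$
We also use two variants, which differ in how they treat the boundary of the alternative set:
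$$\underline T_\varepsilon(M)^{-1}=\sup_{\pi}\ \inf_{\substack{\mathcal B\subseteq\mathrm{Alt}_\varepsilon(\pi)\\ \mathcal B\text{ compact}}}I(\mathcal B),\qquad \overline T_\varepsilon(M)^{-1}=\sup_{\pi}I(\operatorname{cl}\mathrm{Alt}_\varepsilon(\pi)).$$

**Proposition 3.** *Under Assumptions 1–3, for every $T'<\underline T_\varepsilon(M)$, any family of $(\varepsilon,\delta)$-PAC algorithms satisfies*
$$\lim_{\delta\to0}\mathbb P_M\big(\tau_\delta\le T'\log(1/\delta)\big)=0 .$$
*In particular, $\liminf_{\delta\to0}\mathbb E_M[\tau_\delta]/\log(1/\delta)\ge\underline T_\varepsilon(M)$.*

### 3.1 Regular accuracy levels

We have $\underline T_\varepsilon\le T_\varepsilon\le\overline T_\varepsilon$. We call $\varepsilon$ *regular* for $M$ when the three coincide.

**Proposition 4.** *Let Assumptions 1 and 2 hold.*

1. *All but countably many $\varepsilon\ge0$ are regular for $M$.*
2. *Every $\varepsilon\ge0$ is regular in the tabular case, and also whenever $(N,z)\mapsto\mathrm{KL}_{M|N}(z)$ is finite and continuous.*
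3. *If $\ell(M,\pi)<\varepsilon$ for some $\pi\in\Pi$, then $\overline T_\varepsilon(M)<\infty$.*

## 4 Algorithm

NaC does not track an allocation. It chooses a finite set of tests together with a way of navigating, and ranks these pairs by the speed they guarantee from every state.

Fix a dense sequence $\mathbb F=(f_i)_{i\ge1}$ in $C(\mathcal Z\times\mathcal Y)$, a countable dense set $\Sigma\subset C(\mathcal S,\mathcal P(\mathcal A))$ of decision rules, and a countable base $\mathcal U$ of open subsets of $\mathcal S$. Let $\pi_u$ draw each action from a fixed law of full support.

- A **certificate** is a nonempty finite set $F\subset\mathbb F$ for which some $\pi\in\Pi$ satisfies
$$\forall N\in\mathrm{Alt}_\varepsilon(\pi)\quad\exists f\in F:\qquad\max_zK_Ne^f(z)\le1.\tag{1}$$
We fix one such policy and call it $\pi_F$.
- A **controller** of length $h$ is a finite list $(U_i,\sigma^i)$, where the sets $U_i\in\mathcal U$ cover $\mathcal S$ and $\sigma^i\in\Sigma^h$. It acts in blocks of $h$ steps. At the start of a block, it finds the first $U_i$ containing the current state, then applies the $h$ rules of $\sigma^i$ in order.
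- A **plan** $P$ is a certificate together with a controller. Its *guaranteed rate* in $N$ is
$$g_P(N)=\min_{f\in F}\ \inf_{s\in\mathcal S}\ \frac1h\,\mathbb E_{N,s}\sum_{t<h}f(z_t,y_t).$$

Plans exist, since any negative $f\in\mathbb F$ forms a certificate. There are countably many, and we list them as $P_1,P_2,\dots$ The plan $P_j$ is *eligible in round $n$* if $j=1$, or if $j$, $h$, $|F|$ and $\max_{f\in F}\|f\|$ are all at most $\log n$.

> **Algorithm 1: Navigate-and-Certify (NaC)**
>
> Set $n_\delta=\lceil\log(2/\delta)\rceil$. For $n=n_\delta,n_\delta+1,\dots$:
>
> 1. Play $\pi_u$ for $m=\lceil\sqrt n\rceil$ steps. Using these steps only, form
> $$\mathcal C_n=\Big\{N\in\mathbb M:\ \Big|\sum_t\big(f_i(z_t,y_t)-K_Nf_i(z_t)\big)\Big|\le\|f_i\|\,m^{3/4}\ \text{ for all }i\le m\Big\}.$$
> 2. Select the first eligible plan that maximizes $\inf_{N\in\mathcal C_n}g_P(N)$. Let $F$ be its certificate.
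> 3. Run its controller for at most $n^2$ steps. If at some time the sums $\sum_tf(z_t,y_t)$ over this phase are at least $n$ for all $f\in F$, stop and return $\pi_F$.

### 4.1 Sampling rule

The first lemma concerns the pilot phase. The second shows that the countable family of controllers realizes every allocation, from every state.

**Lemma 5.** *Let Assumptions 1 and 2 hold, and let $O$ be an open neighborhood of $M$. For all large $n$, whatever the history before round $n$, the event $M\in\mathcal C_n\subseteq O$ has probability at least $1-e^{-n^{1/5}}$.*

**Lemma 6.** *Let Assumptions 1 and 2 hold. Each $g_P$ is continuous on $\mathbb M$. If $F$ is a certificate, $\omega\in\Omega(M)$ and $c<\min_{f\in F}\omega(K_Mf)$, then some plan with certificate $F$ has $g_P(M)>c$.*

### 4.2 Stopping rule

Finitely many continuous tests recover almost all the information rate, even when no densities exist.

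**Lemma 7.** *Let Assumption 1 hold, and suppose that $\omega(\mathrm{KL}_{M|N})>c$ for all $N\in\operatorname{cl}\mathrm{Alt}_\varepsilon(\pi)$. Then some certificate $F$ satisfies $\min_{f\in F}\omega(K_Mf)>c$.*

**Proposition 8.** *NaC is $(\varepsilon,\delta)$-PAC.*

## 5 Main results and sample complexity analysis

NaC depends on $\delta$ only through $n_\delta$. The almost sure statement below holds for any joint realization of the runs indexed by this integer.

**Theorem 9.** *Let $\varepsilon\ge0$ and let Assumption 1 hold. For every $M\in\mathbb M$ that satisfies Assumption 2 and $\overline T_\varepsilon(M)<\infty$, NaC has the following properties.*

*(i) It stops almost surely, and $\limsup_{\delta\to0}\tau_\delta/\log(1/\delta)\le\overline T_\varepsilon(M)$ almost surely.*

*(ii) For every $k\ge1$, $\mathbb E_M[\tau_\delta^k]$ is finite for all $\delta\in(0,1)$, and*
$$\limsup_{\delta\to0}\frac{\mathbb E_M[\tau_\delta^k]^{1/k}}{\log(1/\delta)}\le\overline T_\varepsilon(M).$$

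*(iii) If moreover Assumption 3 holds and $\varepsilon$ is regular, then $\tau_\delta/\log(1/\delta)\to T_\varepsilon(M)$ in $k$-th mean for every $k$. In particular,*
$$\lim_{\delta\to0}\frac{\mathbb E_M[\tau_\delta]}{\log(1/\delta)}=T_\varepsilon(M),$$
*and no $(\varepsilon,\delta)$-PAC algorithm has a smaller lower limit.*

Smoothness makes the convergence quantitative.

**Theorem 10.** *Let $\mathcal S=[0,1]^{d_1}$, $\mathcal A=[0,1]^{d_2}$ and $d=2d_1+d_2+1$. Suppose that for each $N\in\mathbb M$, $K_N$ has a Lebesgue density $k_N(z,y)\ge b>0$ that is $\Lambda$-Lipschitz on $[0,1]^d$. For any $\Pi$ and $\varepsilon\ge0$, a variant of NaC is $(\varepsilon,\delta)$-PAC and satisfies, for every $M\in\mathbb M$ with $T_\varepsilon(M)<\infty$,*
$$\mathbb E_M[\tau_\delta]\le T_\varepsilon(M)\,L+O\big(L^{1-\frac1{d+3}}\sqrt{\log L}\big).$$

None of the three assumptions can be deleted from Theorem 9(iii).

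**Proposition 11.** *Let $\varepsilon=1/10$ and let $k\ge2$ be an integer. There are problems with $0<T_\varepsilon(M)<\infty$, in which $T_{\varepsilon'}(M)$ is constant for $\varepsilon'$ near $\varepsilon$, of each of the following kinds.*

*(a) Assumptions 2 and 3 hold, but every PAC algorithm has $\mathbb P_M(\tau_\delta<\infty)\le\delta$.*

*(b) Assumptions 1, 2(a) and 3 hold, but every PAC algorithm has $\mathbb E_M[\tau_\delta]\ge k\,T_\varepsilon(M)L$.*

*(c) Assumptions 1 and 2 hold, but some PAC algorithm has $\limsup_{\delta\to0}\mathbb E_M[\tau_\delta]/L\le T_\varepsilon(M)/k$.*

### 5.1 Proof sketch

**A good plan exists.** For any $c<1/\overline T_\varepsilon(M)$, Lemmas 6 and 7 give a plan whose guaranteed rate exceeds $c$ on a neighborhood of $M$.

**The selected plan is as good.** By Lemma 5, $\mathcal C_n$ contains $M$ and lies in that neighborhood with high probability. The selected plan then has rate at least $c$ in $M$, from every state. The selected plans need not converge as $n$ grows.

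**Concentration.** Because the rate is guaranteed from every state, Azuma's inequality applies block by block, with no mixing estimate. All the tests reach the threshold $n\sim L$ within about $n/c$ steps.

## 6 Comparison with MDP-NaS

**Corollary 12.** *In the tabular case, let $M$ be communicating. For every $\varepsilon>0$, and also for $\varepsilon=0$ when $T_0(M)<\infty$, NaC attains the optimal constant $T_\varepsilon(M)$. If $\Pi$ is the set of deterministic policies and $M$ has a unique optimal policy, then $T_0(M)=T_o(M)\le U_o(M)$.*

*Proof.* The first claim follows from Propositions 1 and 4 and Theorem 9. For $\varepsilon=0$, a suboptimal $\pi$ has $M\in\mathrm{Alt}_0(\pi)$, so only $\pi^\star$ contributes to $T_0$. The definition of $T_o$ then differs from that of $T_0$ only by restricting to alternatives with $M\ll N$. This does not change the infimum, because $\mathrm{Alt}_0(\pi^\star)$ is open and $N$ may be replaced by $\Phi N$. The inequality $T_o\le U_o$ is from [AP21, AGP21]. ∎

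We make three remarks.

1. In the setting of [AGP21], the constant improves by a factor of at least two, and this factor is unbounded. With one state and two Bernoulli actions of means $3/4$ and $1/4$, $T_o$ does not depend on $\gamma$, whereas $U_o\ge8/(1-\gamma)^2$.
2. NaC needs neither aperiodicity nor a bound on path lengths, and it accepts arbitrary reward laws on $[0,1]$.
3. MDP-NaS keeps two advantages. It only solves convex programs, and its sampling rule does not depend on $\delta$.

## 7 Conclusion

The game between allocations and alternative models gives the exact first-order cost of policy identification on compact spaces, under three assumptions none of which can be dropped. Two questions remain open. At the countably many non-regular accuracy levels, we only place the optimal constant between $\underline T_\varepsilon$ and $\overline T_\varepsilon$. It is also unknown for which continuous classes the constant can be attained efficiently.

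## A Sample complexity lower bound

The standard facts (F1)–(F5) and Lemmas 13 and 14, used throughout, are in Appendix E.

### A.1 Navigation constraints: proof of Lemma 2

Let $D$ be given by Assumption 2(b) for accuracy $\eta/2$, and take $h\ge2(D+1)/\eta$. Fix a strategy and an initial law. Put
$$\zeta=\operatorname{law}(z_0),\qquad \bar\omega=\frac1h\sum_{t=1}^h\operatorname{law}(z_t).$$
The measure in the lemma is within $1/h$ of $\bar\omega$. By (F3), there are Markov rules $\sigma_1,\dots,\sigma_h$ which, started from $\zeta p_M$, have average occupation measure $\bar\omega$.

Build a new trajectory from cycles. Each cycle steers the current law of the state to within $\eta/2$ of $\zeta p_M$, then plays $\sigma_1,\dots,\sigma_h$. Let $t_J\in[Jh,J(h+D)]$ be the end of cycle $J$, and set
$$\omega_J(\cdot)=\frac{\mathbb E\sum_{t<t_J}\mathbf 1\{z_t\in\cdot\}}{\mathbb E\,t_J}.$$
Markov kernels contract total variation, so the last $h$ steps of each cycle have average law within $\eta/2$ of $\bar\omega$. The steering steps carry mass at most $D/h$. Hence $\mathrm{TV}(\omega_J,\bar\omega)\le\eta/2+D/h$.

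For $\varphi\in C(\mathcal S)$, optional stopping gives
$$(\omega_J)_{\mathcal S}(\varphi)-(\omega_Jp_M)(\varphi)=\frac{\mathbb E[\varphi(s_0)-\varphi(s_{t_J})]}{\mathbb E\,t_J}\longrightarrow0 .$$
Since $p_M$ is continuous, any weak limit point $\omega$ of $(\omega_J)$ belongs to $\Omega(M)$. Total variation is weakly l.s.c., so $\mathrm{TV}(\omega,\bar\omega)\le\eta/2+D/h$. The total distance is at most $\eta/2+(D+1)/h\le\eta$. ∎

### A.2 Lower bound: proof of Proposition 3

We may assume $T'>0$. Choose constants with $\underline T_\varepsilon^{-1}<c$ and $cT'<b_1<b_2<b_3<1$. Let $n=\lfloor T'L\rfloor$, and continue the algorithm's strategy arbitrarily after it stops.

**Covering the answers.** For each $\pi$ there is a compact $\mathcal B\subseteq\mathrm{Alt}_\varepsilon(\pi)$ with $I(\mathcal B)<c$. Replace $\mathcal B$ by $\Phi(\mathcal B)$, with $\beta$ small enough that it stays in the open set $\mathrm{Alt}_\varepsilon(\pi)$. It remains compact, $I(\mathcal B)$ does not increase, and the second moments in Assumption 3 are now bounded on $\mathcal B$ by some $v<\infty$.

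Since $\ell$ is l.s.c. and $\mathcal B$ is compact, $\{\pi':\mathcal B\subseteq\mathrm{Alt}_\varepsilon(\pi')\}$ is an open set containing $\pi$. Finitely many such sets cover $\Pi$. It therefore suffices to fix $\mathcal B$ and show that
$$E=\{\tau_\delta\le n,\ \mathcal B\subseteq\mathrm{Alt}_\varepsilon(\hat\pi)\}$$
satisfies $\mathbb P_M(E)\to0$. By the PAC property, $\mathbb P_N(E)\le\delta$ for all $N\in\mathcal B$.

**The information that can be collected.** Apply (F2) to $(\lambda,\omega)\mapsto\int\omega(\mathrm{KL}_{M|N})\lambda(dN)$ on $\mathcal P(\mathcal B)\times\Omega(M)$. This function is bounded by $\sqrt v$, affine in each variable and l.s.c. in $\lambda$. We obtain $\lambda$ such that the bounded function $\kappa=\int\mathrm{KL}_{M|N}\,\lambda(dN)$ satisfies
$$\sup_{\omega\in\Omega(M)}\omega(\kappa)=I(\mathcal B)<c .$$
By Lemma 2, there is $h$ with $\mathbb E_M\sum_{t<h}\kappa(z_t)\le hc$ for every strategy and initial state. Lemma 13, applied to $-\kappa$, shows that
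$$G=\Big\{\sum_{t<n}\kappa(z_t)\le b_1L\Big\}$$
satisfies $\mathbb P_M(G)\to1$.

**The information that is needed.** For $N\in\mathcal B$, let $\Gamma_N$ be the log-likelihood ratio of $M$ to $N$ after $n$ steps, and let $X_N=\sum_{t<n}\mathrm{KL}_{M|N}(z_t)$. Under $M$, $\Gamma_N-X_N$ is a sum of martingale differences with total variance at most $vn$. A change of measure and Chebyshev's inequality give
$$\begin{aligned}\mathbb P_M(E,\ X_N\le b_2L)&\le\mathbb P_M(E,\ \Gamma_N\le b_3L)+\mathbb P_M\big(\Gamma_N-X_N>(b_3-b_2)L\big)\\&\le\delta^{1-b_3}+\frac{vn}{(b_3-b_2)^2L^2}=:e_\delta ,\end{aligned}$$
and $e_\delta\to0$. Since $\int X_N\,\lambda(dN)=\sum_{t<n}\kappa(z_t)$, we get
$$b_1L\,\mathbb P_M(E\cap G)\ge\int\mathbb E_M[\mathbf 1_{E\cap G}X_N]\,\lambda(dN)\ge b_2L\big(\mathbb P_M(E\cap G)-e_\delta\big).$$
Thus $\mathbb P_M(E\cap G)\le b_2e_\delta/(b_2-b_1)\to0$. ∎

### A.3 Regular levels: proof of Proposition 4

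**1.** For $\varepsilon'<\varepsilon<\varepsilon''$, continuity of $\ell(\cdot,\pi)$ gives $\operatorname{cl}\mathrm{Alt}_{\varepsilon''}(\pi)\subseteq\mathrm{Alt}_\varepsilon(\pi)$ and $\operatorname{cl}\mathrm{Alt}_\varepsilon(\pi)\subseteq\mathrm{Alt}_{\varepsilon'}(\pi)$. These closures are compact, so
$$T_{\varepsilon''}\le\underline T_\varepsilon\le\overline T_\varepsilon\le T_{\varepsilon'} .$$
Hence every continuity point $\varepsilon>0$ of the monotone map $\varepsilon\mapsto T_\varepsilon\in[0,\infty]$ is regular.

**2.** Fix $\pi$ and write $\mathrm{Alt}=\mathrm{Alt}_\varepsilon(\pi)$. Suppose that $I(\mathrm{Alt})<c$. Each $\omega\in\Omega(M)$ then has some $N\in\mathrm{Alt}$ with $\omega(\mathrm{KL}_{M|N})<c$. We may take $\mathrm{KL}_{M|N}$ finite and continuous, replacing $N$ by $\Phi N$ in the tabular case. The inequality then persists near $\omega$, and compactness of $\Omega(M)$ gives a finite $\mathcal B\subseteq\mathrm{Alt}$ with $I(\mathcal B)\le c$. Hence $\underline T_\varepsilon=T_\varepsilon$.

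Now let $N_j\in\mathrm{Alt}$ converge to $N$, and let $\omega(\mathrm{KL}_{M|N})<\infty$. To prove $\overline T_\varepsilon=T_\varepsilon$, it suffices to show that
$$\limsup_j\omega(\mathrm{KL}_{M|N_j})\le\omega(\mathrm{KL}_{M|N}),$$
possibly after modifying $N_j$ within $\mathrm{Alt}$. This is immediate if $\mathrm{KL}$ is continuous.

In the tabular case, fix $z$ with $\omega(z)>0$. The transition term converges, and so does the reward term in an exponential family. When $\mathcal Q$ consists of all laws on a closed set $R$, replace $q_{N_j}(z)$ by the law with the same mean obtained by mixing $q_N(z)$ with a point mass at $\min R$ or $\max R$. This leaves $\ell(N_j,\pi)$ unchanged. The weight $w_j$ of the point mass tends to zero, and the reward term is at most $\mathrm{KL}(q_M(z)\,\|\,q_N(z))-\log(1-w_j)$.

**3.** Let $\omega_u\in\Omega(M)$ be an invariant law of $\pi_u$, which exists by compactness and continuity. By Lemma 14 it has full support. For $N\ne M$, $\mathrm{KL}_{M|N}$ is positive on a nonempty open set. So $N\mapsto\omega_u(\mathrm{KL}_{M|N})$ is l.s.c. and positive on the compact set $\operatorname{cl}\mathrm{Alt}_\varepsilon(\pi)$, which excludes $M$. Its infimum is therefore positive. ∎

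## B Sampling rule

### B.1 Confidence sets: proof of Lemma 5

The Azuma–Hoeffding inequality and a union bound give $\mathbb P_M(M\notin\mathcal C_n)\le2me^{-\sqrt m/2}$.

Fix $N\ne M$. Choose $g\in C(\mathcal Y)$ such that $v=K_Mg-K_Ng$ is not identically zero, and set $f(z,y)=v(z)g(y)$. Then $K_Mf-K_Nf=v^2$. Let $c>0$ be given by Lemma 14 for $v^2$. By density and continuity, there are an index $i$ and a neighborhood $O_N$ of $N$ such that
$$K_Mf_i-K_{N'}f_i\ge v^2-c/4\qquad\text{for all }N'\in O_N .$$
By Lemma 13, $\sum_tv^2(z_t)\ge cm/2$ except with probability exponentially small in $m$, uniformly in the starting state. On this event, for large $m$ and all $N'\in O_N$,
$$\sum_t(K_Mf_i-K_{N'}f_i)(z_t)\ge cm/4>2\|f_i\|\,m^{3/4}.$$
So $M$ and $N'$ cannot both belong to $\mathcal C_n$. Finitely many sets $O_N$ cover the compact set $\mathbb M\setminus O$. Since $\sqrt m\ge n^{1/4}$, the lemma follows. ∎

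### B.2 Controllers: proof of Lemma 6

For fixed $\sigma\in\Sigma^h$ and continuous $f$, backward induction shows that $(N,s)\mapsto\mathbb E^\sigma_{N,s}\sum_{t<h}f(z_t,y_t)$ is continuous. It is thus uniformly continuous on $\mathbb M\times\mathcal S$. A plan involves finitely many pairs $(\sigma,f)$, so $g_P$ is continuous.

For the second claim, take $c<c'<\min_F\omega(K_Mf)$ and let $B=\max_F\|f\|$.

**A strategy for each starting state.** Disintegrate $\omega=\omega_{\mathcal S}\otimes\sigma_\omega$. From $s$, steer to within $\eta$ of $\omega p_M=\omega_{\mathcal S}$ in $\theta\le D$ steps, then follow $\sigma_\omega$. By invariance of $\omega$, each $z_{\theta+t}$ has law within $\eta$ of $\omega$. Shifting a sum of $h$ terms by $\theta$ changes it by at most $2BD$. Hence, for all $f\in F$,
$$\frac1h\,\mathbb E_{M,s}\sum_{t<h}K_Mf(z_t)\ge\omega(K_Mf)-2B\eta-\frac{2BD}h>c',\tag{2}$$
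provided $\eta$ is small and $h$ is large. These choices do not depend on $s$. By (F3), we may replace the strategy by Borel Markov rules $\sigma_0,\dots,\sigma_{h-1}$.

**Continuous rules.** We replace these rules by elements of $\Sigma$, starting from the last one. Suppose that the rules after time $t$ are already in $\Sigma$. As a function of $\sigma_t$, the left side of (2) is a constant plus
$$\iint Q_f(x,a)\,\sigma_t(da|x)\,\mu_t(dx),$$
where $Q_f$ is continuous and $\mu_t=\operatorname{law}(s_t)$ does not depend on $\sigma_t$.

Every Borel rule is a limit in $\mu_t$-probability of elements of $\Sigma$. Indeed, one can round the actions to a finite net, approximate the resulting simplex-valued map in $L^1(\mu_t)$ by a continuous one, and use the density of $\Sigma$. So $\sigma_t$ can be replaced by an element of $\Sigma$ while the left side of (2) stays above $c'$ for each of the finitely many $f$.

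**Covering the states.** The resulting expectations are continuous in the starting state, so they exceed $c'$ on some $U\in\mathcal U$ containing $s$. Finitely many such sets cover $\mathcal S$. They define a controller with $g_P(M)\ge c'>c$. ∎

## C Stopping rule

### C.1 Certificates: proof of Lemma 7

If $\mathrm{Alt}_\varepsilon(\pi)$ is empty, take $F=\{f\}$ for any $f\in\mathbb F$ with $f>c$. Otherwise fix $N$ in its closure. By the chain rule, $\omega(\mathrm{KL}_{M|N})=\mathrm{KL}(\omega\otimes K_M\,\|\,\omega\otimes K_N)$. So (F1) gives a continuous $g$ with
$$\omega(K_Mg)-\log\omega(K_Ne^g)>c .$$
Set $f^\circ(z,y)=g(z,y)-\log K_Ne^g(z)$. This function is continuous and satisfies $K_Ne^{f^\circ}\equiv1$. By Jensen's inequality, $\omega(K_Mf^\circ)>c$.

For small $\eta>0$, choose $f\in\mathbb F$ with $f^\circ-2\eta<f<f^\circ-\eta$. Then $\omega(K_Mf)>c$ and $\max_zK_Ne^f\le e^{-\eta}$. By continuity, $\max_zK_{N'}e^f\le1$ for all $N'$ in a neighborhood of $N$. Finitely many such neighborhoods cover $\operatorname{cl}\mathrm{Alt}_\varepsilon(\pi)$, and the corresponding functions form $F$. ∎

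### C.2 Correctness: proof of Proposition 8

Let the true model be any $N\in\mathbb M$. Condition on the history up to the start of step 3 of round $n$, which fixes $F$. If $\ell(N,\pi_F)>\varepsilon$, then by (1) there is $f\in F$ for which $\exp\sum_tf(z_t,y_t)$ is a nonnegative supermartingale started at $1$. Stopping in this round requires it to reach $e^n$. By (F4), this has probability at most $e^{-n}$. Finally, $\sum_{n\ge n_\delta}e^{-n}\le2e^{-n_\delta}\le\delta$. ∎

## D Sample complexity upper bound

### D.1 Proof of Theorem 9

Fix $T'>\overline T_\varepsilon(M)$ and $c$ with $1/T'<c<1/\overline T_\varepsilon(M)$. By definition of $\overline T_\varepsilon$, some $\pi\in\Pi$ and $\omega\in\Omega(M)$ satisfy the hypothesis of Lemma 7. Lemmas 7 and 6 give a plan $P$ such that $O=\{N:g_P(N)>c\}$ is an open neighborhood of $M$. This plan is eligible in all large rounds.

On the event $M\in\mathcal C_n\subseteq O$, the selected plan $\hat P$ satisfies
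$$g_{\hat P}(M)\ge\inf_{\mathcal C_n}g_{\hat P}\ge\inf_{\mathcal C_n}g_P\ge c .$$
For large $n$, its block length, its number of tests and their norms are at most $\log n$. Apply Lemma 13 to each test at time $\lceil T'n\rceil\le n^2$ of step 3. Since $cT'>1$, the probability that some sum is below $n$ at that time is at most $\log n\cdot\exp(-c_1n/\log^3n)$, for a constant $c_1>0$.

Together with Lemma 5, this gives $n_0$, independent of $\delta$, such that for $n\ge n_0$ and any history before round $n$,
$$\mathbb P_M\big(\text{NaC stops within }\lceil\sqrt n\rceil+\lceil T'n\rceil\text{ steps of round }n\big)\ge1-2e^{-n^{1/5}}.\tag{3}$$

**(i)** For $n\ge\max(n_0,n_\delta)$, round $n+1$ is reached with probability at most $2e^{-n^{1/5}}$. So NaC stops almost surely. These probabilities are summable, so (3) and the Borel–Cantelli lemma show that almost surely $\tau_\delta\le\lceil\sqrt{n_\delta}\rceil+\lceil T'n_\delta\rceil$ for all small $\delta$. Now use $n_\delta\sim L$ and let $T'\downarrow\overline T_\varepsilon(M)$ along a sequence.

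**(ii)** The rounds up to $n$ last at most $2n^3$ steps in total, so all moments are finite. For $n_\delta\ge n_0$,
$$\mathbb E_M[\tau_\delta^k]\le\big(\lceil\sqrt{n_\delta}\rceil+\lceil T'n_\delta\rceil\big)^k+4\sum_{n\ge n_\delta}\big(2(n+1)^3\big)^ke^{-n^{1/5}}.$$
The series tends to zero with $\delta$. Divide by $L^k$ and let $T'\downarrow\overline T_\varepsilon(M)$.

**(iii)** Propositions 3 and 8, together with (3), give $\tau_\delta/L\to T_\varepsilon(M)$ in probability. The moment bounds in (ii) give convergence in $k$-th mean. Optimality follows from Proposition 3. ∎

### D.2 Proof of Theorem 10

If some $\mathrm{Alt}_\varepsilon(\pi)$ is empty, return $\pi$ at once. Otherwise $T_\varepsilon(N)>0$ for all $N$, since the densities are bounded above and below. Write $T=T_\varepsilon(M)$. Below, $c,C>0$ denote constants independent of $n$, and $n$ is large.

**The variant.** In round $n$, set
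$$w=1/\lceil n^{1/(d+3)}\rceil,\qquad m=w^{-(d+2)},\qquad r=w\sqrt{\log n}.$$
Partition $[0,1]^d$ into cubes $B$ of side $w$. The round has three steps.

1. Play uniform actions for $m$ steps, and put $\Delta_N(B)=\sum_t(\mathbf 1_B(z_t,y_t)-K_N\mathbf 1_B(z_t))$. Let $\hat M$ minimize $\max_B|\Delta_N(B)|$ over a fixed finite $w$-net of $\mathbb M$ for the supremum norm of densities.
2. Choose $\pi$ and $\omega\in\Omega(\hat M)$ that attain $T_\varepsilon(\hat M)^{-1}$ within $w$. Let $\sigma$ be the conditional law of the action under $\omega$, and let $f_N=\log(k_{\hat M}/k_N)$.
3. Play $\sigma$ for at most $n^2$ steps. Return $\pi$ as soon as $\inf_{N\in\mathrm{Alt}_\varepsilon(\pi)}\sum_tf_N(z_t,y_t)\ge n$.

Since $K_Ne^{f_N}\equiv1$, the proof of Proposition 8 applies.

**Estimation.** After the first step, the conditional density of $z_t$ given $z_0,\dots,z_{t-1}$ lies in $[b,C]$. By comparison with binomial variables, each cube of $\mathcal Z$ receives between $cmw^{d_1+d_2}$ and $Cmw^{d_1+d_2}$ visits, with probability at least $1-n^{-5}$. On this event, $\Delta_M(B)$ has predictable variance at most $Cmw^d=Cw^{-2}$. By (F5),
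$$\max_B|\Delta_M(B)|\le Cw^{-1}\sqrt{\log n}$$
outside a further event of probability $n^{-5}$.

The difference $\Delta_N(B)-\Delta_M(B)$ is the integral of $k_M-k_N$ against a positive measure on $B$ of mass between $cw^{-2}$ and $Cw^{-2}$. So the displayed bound also holds, with a larger $C$, for the net point nearest to $M$, and hence for $\hat M$. On each cube, a weighted average of $k_M-k_{\hat M}$ is therefore at most $Cr$ in absolute value. The Lipschitz property gives $\|k_M-k_{\hat M}\|\le Cr$.

**Drift.** Under any stationary policy $\sigma'$ and any $N\in\mathbb M$, the state kernel contracts total variation by the factor $1-b$. There is thus a unique invariant law $\omega_N^{\sigma'}$, these laws make up $\Omega(N)$, and $\mathrm{TV}(\omega_M^{\sigma'},\omega_{\hat M}^{\sigma'})\le Cr$.

Moreover, $\mathrm{KL}_{M|N}$ and $K_Mf_N$ are both within $Cr$ of $\mathrm{KL}_{\hat M|N}$, uniformly in $N$ and $z$. It follows that $T_\varepsilon(\hat M)^{-1}\ge T^{-1}-Cr$. With $\chi=\omega_M^\sigma\otimes K_M$, it also follows that
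$$\chi(f_N)\ge T^{-1}-Cr\qquad\text{for all }N\in\mathrm{Alt}_\varepsilon(\pi).$$

**Uniform deviations.** For $\|g\|\le1$, the function $H(s)=\sum_{j\ge0}\big(\mathbb E^\sigma_{M,s}\,g(z_j,y_j)-\chi(g)\big)$ satisfies $\|H\|\le2/b$. The terms $g(z_j,y_j)-\chi(g)+H(s_{j+1})-H(s_j)$ are bounded martingale differences. For any fixed $t\ge Tn$, Azuma's inequality gives
$$\mathbb P_M\Big(\sum_{j<t}g(z_j,y_j)<t(\chi(g)-w)\Big)\le e^{-ctw^2}.$$
Take a union bound over the $2^{w^{-d}}$ functions equal to $\pm1$ on each cube. Since $tw^2\ge cw^{-d-1}$, the total failure probability is below $n^{-5}$. By convexity, the lower bound on the sum extends to every $g$ that is constant on cubes and has $\|g\|\le1$.

The functions $f_N$ are uniformly bounded and uniformly Lipschitz, so each is within $Cw$ of a function that is constant on cubes. Therefore
$$\sum_{j<t}f_N(z_j,y_j)\ge t(T^{-1}-Cr)\qquad\text{for all }N\in\mathrm{Alt}_\varepsilon(\pi).$$
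The right side is at least $n$ for $t=\lceil Tn(1+C'r)\rceil$ with $C'$ large enough.

Since $m\le Cnw$, the algorithm stops within $Tn+Cnr$ steps of round $n$ with probability at least $1-3n^{-5}$. As in D.1, the failures contribute at most $\sum_nCn^3n^{-5}=O(1)$ to the expectation. Taking $n=n_\delta$ proves the theorem. ∎

## E Technical lemmas and examples

### E.1 Standard facts

- **(F1)** On a compact metric space, $\mathrm{KL}(\mu\|\nu)=\sup_g[\mu(g)-\log\nu(e^g)]$, the supremum being over continuous $g$. This is the Donsker–Varadhan formula [DE97].
- **(F2)** Let $X$ be a compact convex subset of a Hausdorff topological vector space and let $Y$ be convex. If $G:X\times Y\to\mathbb R$ is affine in each variable and l.s.c. in $x$, then $\min_x\sup_yG=\sup_y\min_xG$ [Fan53].
- **(F3)** Given a strategy and an initial law, the Markov rules $\sigma_t(\cdot|s)=\operatorname{law}(a_t\mid s_t=s)$ produce the same law of $z_t$ for every $t$. This follows by induction on $t$ [DS66].
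- **(F4)** A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$ (Ville's inequality).
- **(F5)** Let $X$ be a martingale started at $0$, with increments bounded by $1$ and predictable variance $V$. Then $\mathbb P(|X_m|\ge x,\ V_m\le v)\le2\exp(-x^2/(2v+2x/3))$ [Fre75].

### E.2 Block concentration and forced exploration

**Lemma 13.** *Let $\|f\|\le B$. Suppose that the sum of $f(z_j,y_j)$ over each successive block of $h$ steps has conditional mean at least $hc$ given the past. Then, for $x>0$,*
$$\mathbb P\Big(\sum_{j<t}f(z_j,y_j)\le ct-2hB-x\Big)\le\exp\Big(-\frac{x^2}{2hB^2t}\Big).$$

*Proof.* Apply the Azuma–Hoeffding inequality to the $\lfloor t/h\rfloor$ complete blocks, whose sums lie in $[-hB,hB]$. Since $c\le B$, the incomplete block costs at most $2hB$. ∎

**Lemma 14.** *Under Assumption 2(a), let $\varphi\in C(\mathcal Z)$ be nonnegative and not identically zero. There are $h$ and $c>0$ such that $\mathbb E^{\pi_u}_{M,s}\sum_{t<h}\varphi(z_t)\ge hc$ for all $s$.*

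*Proof.* The functions $u_t(s)=\mathbb E^{\pi_u}_{M,s}\varphi(z_t)$ are continuous, so their common zero set $B$ is closed. Since the action law has full support, $u_0\not\equiv0$, and so $B\ne\mathcal S$.

Let $s\in B$. The continuous nonnegative function $a\mapsto\int u_t\,dp_M(s,a)$ has mean $u_{t+1}(s)=0$, so it vanishes for every $a$. This holds for all $t$, hence $p_M(B|s,a)=1$. Assumption 2(a) now forces $B=\emptyset$. By compactness, finitely many of the open sets $\{u_t>0\}$ cover $\mathcal S$, and a finite sum of the $u_t$ has a positive minimum. ∎

### E.3 Checking the assumptions: proof of Proposition 1

**Assumption 3.** If $\mathbb M$ is convex in $(p,q)$, take $\Phi N=(1-b)N+bM$ with $b$ small. The divergence does not increase, by convexity. The likelihood ratio is at most $b^{-2}$. The negative part of its logarithm has second moment at most $\sup_{0<x\le1}x\log^2x<1$.

This covers all cases except exponential families. There, mix the transitions in the same way and use the reward law of mean $(1-b)r_N+br_M$, where $r$ denotes the mean reward. The divergence decreases as the mean moves toward $r_M$. The natural parameters stay in a compact interval, so the reward log-likelihood ratios are bounded.

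**Assumption 1, tabular and Lipschitz cases.** The class is compact by the Arzelà–Ascoli theorem. The functions $V_N^\star$ and $V_N^\pi$ are fixed points of $\gamma$-contractions of $C(\mathcal S)$, whose value at each function depends continuously on $(N,\pi)$. So $\ell$ is jointly continuous.

**Assumption 1, Hölder densities.** By Arzelà–Ascoli, $\mathbb M$ is compact for uniform convergence of $q_N$ and of the transition densities $\rho_N$. This topology is finer than that of $\operatorname{dist}$, so by compactness the two agree. The Bellman equations then show that the functions $\ell(\cdot,\pi)$ are equicontinuous. Give $\Pi$ the coarsest topology making every $\ell(N,\cdot)$ l.s.c. Equicontinuity makes $\ell$ jointly l.s.c., and it remains to prove that $\Pi$ is compact.

Let $\Xi$ be the compact set of laws on $\mathcal Z$ with state marginal $\nu$. For $\xi\in\Xi$, let $Q_N^\xi\in C(\mathcal Z)$ be the fixed point of the contraction
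$$Q\mapsto r_N+\gamma\int\rho_N(\cdot,s')\,Q(s',a')\,\xi(ds',da').$$
It is continuous in $\xi$, and it equals $Q_N^\pi$ when $\xi=\nu\otimes\pi$.

Disintegrate $\xi=\nu\otimes\pi_\xi$, and let $\Gamma\subseteq\mathcal S\times\mathcal P(\mathcal A)$ be the support of the law of $(s,\pi_\xi(s))$ under $\nu$. This set is compact and projects onto $\mathcal S$, so it has a Borel selection. After modifying $\pi_\xi$ on a null set, its whole graph lies in $\Gamma$. The supremum defining $\ell(N,\pi_\xi)$ is then an essential supremum, and
$$\ell(N,\pi_\xi)=\sup_g\int g(s)\big(V_N^\star(s)-Q_N^\xi(s,a)\big)\,\xi(ds,da),$$
where $g$ ranges over continuous probability densities with respect to $\nu$.

This expression is l.s.c. in $\xi$. Hence $\xi\mapsto\pi_\xi$ is continuous and has compact image. Finally, any $\pi$ satisfies $\ell(\cdot,\pi)\ge\ell(\cdot,\pi_\xi)$ for $\xi=\nu\otimes\pi$, so it belongs to every open set that contains $\pi_\xi$. Thus $\Pi$ is compact.

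**Assumption 2.** Suppose that 2(a) holds and $p_M$ is continuous in total variation. Cover $\mathcal Z$ by finitely many nonempty open rectangles $U_i\times V_i$ on which $p_M$ varies by at most $\eta/2$. Draw $(x,a)\sim\zeta$ and pick the first rectangle containing it. Run $\pi_u$ until the state enters $U_i$, then play $a$ and stop, giving up at time $D$. By Lemma 14, the entrance times have geometric tails, uniformly in the starting state. For large $D$, the probability of giving up is at most $\eta/2$, which proves 2(b).

For controllable deterministic dynamics, 2(a) is clear. For 2(b), draw a target from $\zeta p_M$ and drive the state to it. The set of valid tuples (start, target, length, actions) is compact, so the actions can be chosen measurably. ∎

### E.4 Counterexamples: proof of Proposition 11

In each example, $\ell$ takes values in $\{0\}\cup[1/8,\infty)$. So $T_{\varepsilon'}$ is constant near $\varepsilon=1/10$. We write $\mathrm{kl}$ for the Bernoulli divergence.

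**(a)** Let $\mathcal S=[0,1]$ and $\mathcal A=\{1,2\}$, with uniform next states. Let $\Pi$ contain only the policy that always plays $1$. In $M$, the rewards of the two actions are Bernoulli with means $1/2$ and $3/8$.

Let $\psi(x)$ be the distance from $x$ to $\mathbb Z$. For $j\ge1$ and $\xi\in\{\pm1\}^j$, the model $N_{j,\xi}$ changes the mean of action $1$ to $\frac12+\frac12\xi_i\psi(js)$ on the $i$-th interval of length $1/j$. Let $\mathbb M$ consist of $M$ and these models. Assumption 2 holds, and Assumption 3 holds with $\Phi$ the identity. The alternatives are the models with some $\xi_i=-1$, and
$$T_\varepsilon^{-1}=\int_0^1\mathrm{kl}\big(\tfrac12,\tfrac12+\tfrac12\psi(x)\big)\,dx\in(0,\infty).$$

Draw $\xi$ uniformly. On the event that the first $n$ states fall in distinct intervals, the first $n$ observations have the same law as in $M$. Hence $\mathbb P_M(\tau_\delta\le n)\le\delta+2^{-j}+n^2/j$. Let $j\to\infty$, then $n\to\infty$.

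**(b)** Let $\mathcal S=[0,1]$, $s_0=1$ and $\rho=1/(2k)$. Action $1$ moves $s$ to $\min(2s,1)$, and action $2$ draws a uniform state. All rewards in $M$ are Bernoulli$(1/2)$. The only other model $N$ raises the mean of action $1$ by $\frac14(1-s/\rho)_+$. Let $\Pi$ contain only the policy that always plays $2$. Assumptions 1, 2(a) and 3 hold.

The point mass at state $0$ and action $1$ lies in $\Omega(M)$, so $T_\varepsilon^{-1}=\mathrm{kl}(\frac12,\frac34)=\max_z\mathrm{KL}_{M|N}(z)$. However, $\mathrm{KL}_{M|N}$ vanishes at states outside $[0,\rho)$, and this interval can only be entered through action $2$. Each use of that action leads in expectation to at most $\sum_{i\ge0}\rho2^{-i}=1/k$ visits before its next use. The expected number of visits before $\tau_\delta$ is thus at most $\mathbb E_M[\tau_\delta]/k$.

If $\mathbb E_M[\tau_\delta]<\infty$, the data-processing inequality for the event $\{\tau_\delta<\infty\}$ gives
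$$\frac{\mathbb E_M[\tau_\delta]}{k\,T_\varepsilon}\ge\mathrm{kl}\big(1,\mathbb P_N(\tau_\delta<\infty)\big)\ge L .$$

**(c)** Take one state, with actions $b_1,\dots,b_k$ and $a_n$ for $k<n\le\infty$, where $a_n\to a_\infty$. Let $\Pi=\{\pi_1,\dots,\pi_k\}$, where $\pi_j$ always plays $b_j$. Fix distinct values $x_1,\dots,x_k\in(0,\frac12]$.

In $M$, each $b_j$ is Bernoulli$(1/2)$. Action $a_n$ pays each $x_j$ with probability $1/n$ and pays $0$ otherwise. The model $N_j$ makes two changes: $b_j$ becomes Bernoulli$(1/4)$, and the probability of $x_j$ under $a_n$ becomes $e^{-n}/n$, with the freed mass moved to $0$. Let $\mathbb M=\{M,N_1,\dots,N_k\}$.

Assumptions 1 and 2 hold, and $\mathrm{Alt}_\varepsilon(\pi_j)=\{N_j\}$. The function $\mathrm{KL}_{M|N_j}$ is at most $1$ everywhere and is not identically zero, so $1\le T_\varepsilon<\infty$.

Set $n=\max(k+1,\lceil L\rceil)$. Play $a_n$ until some $x_j$ is observed, and return $\pi_j$. In $N_j$, the error probability is $e^{-n}/(k-1+e^{-n})\le\delta$, and no error is possible in $M$. The algorithm is therefore PAC, and $\mathbb E_M[\tau_\delta]=n/k\sim L/k$. ∎
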